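# Uniform Polylogarithmic Convergence of ADMM on Feasible and Infeasible Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternating direction method of multipliers (ADMM) for convex quadratic programs (QPs) with linear equalities, polyhedral constraints and a positive definite reduced Hessian. The QP may be infeasible or degenerate. We give a predetermined sawtooth schedule for the scalar step size under which ADMM, in exact arithmetic, finds the solution of the closest feasible QP and the infeasibility vector to accuracy $\epsilon$ in
$$O\big(\chi^2\log^2(R_0/\epsilon)+\chi\log^{5/2}(R_0/\epsilon)\big)$$
iterations. Here $R_0$ is the initial primal-dual error, and $\chi$ is an explicit condition number of the Hessian and the constraint matrices. The linear cost and the right-hand sides enter only through $\log R_0$, and the dimension enters only through $\chi$ and $R_0$. We also show that the step size has to oscillate: on a family of infeasible QPs in four variables, every monotone step size sequence needs $\Omega(\epsilon^{-1/3})$ iterations to approximate the primal solution and the null space multipliers. The upper bound gives an infeasibility test with no false positives, whose cost is polylogarithmic in the inverse distance to feasibility.

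## I. Introduction

The subject of this paper is the QP
$$\min_y\ f(y):=\tfrac12y^TQy+q^Ty\quad\text{s.t.}\quad Ay=b,\quad y\in\mathcal Y, \tag{1}$$
where $Q\succeq0$, $A\in\mathbb R^{m\times n}$ with $m<n$, and $\mathcal Y=\{w: Cw\ge h\}$. Simple bounds are the main special case. In model predictive control the matrices $Q,A,C$ are fixed, while the vectors $q,b,h$ change between samples and may make (1) infeasible. One therefore wants a single iteration bound for all of these instances.

Raghunathan and Di Cairano [1], [2] identified the limit of ADMM on infeasible QPs with bounds. The main theorem of [1] states that the iterates approach this limit 2-step Q-linearly. They recommend the constant step size $\sqrt{\mu L}$, where $\mu,L$ are the extreme eigenvalues of the reduced Hessian. Infeasibility detection and primal convergence have since been extended to wider problem classes [3]–[5], and related results hold for the augmented Lagrangian method [6], [7]. Sublinear rates for infeasibility certificates appear in [8], [9].

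The known linear rates for a constant step size are not uniform in $q,b,h$. ADMM can spend a long time in the constant-step regime described by Boley [10]. Accordingly, recent estimates hold in a region that depends on the data [11], or after an identification time that depends on the data [12]. Adaptive step sizes are studied in [13], and their effect after active set identification in [14].

The closest uniform result known to us concerns linear programs. Cole, Hertrich, Tao and Végh [15] obtain polylogarithmic dependence on the data vectors by repeatedly solving modified subproblems and fixing variables. Their method needs only products with the constraint matrix, and its bound is polynomial in the dimension and in a circuit imbalance measure.

We prove a global and uniform bound for the ADMM iteration of [1], changing only its step size (Theorem 1). No constraint qualification or strict complementarity is assumed. The bound holds at the end of each cycle of the schedule. If the step size is then frozen, the accuracy is retained and 2-step Q-linear convergence eventually follows. For comparison, the step size $\sqrt{\mu L}$ can need $\Omega(1/\epsilon)$ iterations on a bounded family of QPs with fixed matrices, and no monotone schedule is polylogarithmic (Theorem 2).

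The schedule is inspired by the cyclic parameters of alternating direction implicit methods [16] and by cost scaling for network flows [17]. The main new ingredient is Lemma 4, which controls the residual while the step size decreases by an arbitrarily large factor.

Section II gives the assumptions and a sensitivity estimate, and Section III describes the algorithm. Section IV analyzes one iteration, and Section V proves the complexity bound. Section VI contains the termination test and the lower bound. Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm. As in [1], $p\perp w\in\mathcal Y$ means that $w\in\mathcal Y$ and $p^T(w'-w)\ge0$ for all $w'\in\mathcal Y$. We then call $(w,p)$ *complementary*. A superscript $+$ marks a quantity after one iteration.

## II. Background

The following are assumed throughout.

*Assumption 1:* $\mathcal Y\neq\emptyset$.

*Assumption 2:* $A$ has full row rank.

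*Assumption 3:* $\mu I\preceq Z^TQZ\preceq LI$ with $\mu>0$, where $Z$ is an orthonormal basis of the null space $\mathcal N$ of $A$.

### A. Range and Null Spaces

Let $P=ZZ^T$ and $\mathcal A=\{y:Ay=b\}$. For a set $J$ of rows of $C$, let $\mathcal V_J$ be their span and $\Pi_J$ the orthogonal projector onto it. Let $s\in(0,1]$ be the smallest nonzero singular value among all the matrices $\Pi_JZ$, with $s=1$ if there is none. Fix a number
$$\chi\ \ge\ \max\{\kappa,\ \sqrt\kappa/s\},\qquad \kappa=L/\mu. \tag{2}$$
The right-hand side does not involve $q,b,h$. When all variables have bounds, $1/s$ is the classical condition number $\bar\chi_A$ of scaled projections [18], [19].

The definition of $s$ has two immediate consequences.

- **(S1)** For each $\xi\in\mathcal N$ there is $\bar\xi\in\mathcal N$ with $\Pi_J\bar\xi=\Pi_J\xi$ and $\|\bar\xi\|\le\|\Pi_J\xi\|/s$.
- **(S2)** If $p\in\mathcal V_J$ is orthogonal to $\mathcal V_J\cap\mathcal N^\perp$, then $\|Pp\|\ge s\|p\|$.

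### B. Infeasible QP

Write $\mathbb P_{\mathcal A}$ and $\mathbb P_{\mathcal Y}$ for the projections onto $\mathcal A$ and $\mathcal Y$. The set
$$\mathcal R=\{w-\mathbb P_{\mathcal A}(w):w\in\mathcal Y\}\subset\mathcal N^\perp$$
is a polyhedron. Its least-norm element $\lambda^\circ$ is the *infeasibility vector*. It satisfies $\|\lambda^\circ\|=\operatorname{dist}(\mathcal A,\mathcal Y)$ and
$$(\lambda^\circ)^T(r-\lambda^\circ)\ge0\qquad\forall r\in\mathcal R. \tag{3}$$
The QP is feasible exactly when $\lambda^\circ=0$.

For $g\in\mathcal N$ and $r\in\mathcal R$ define
$$V(g,r)=\min\{f(z)+g^Tz:\ z\in\mathcal A,\ z+r\in\mathcal Y\}. \tag{4}$$
The minimizer $z(g,r)$ exists and is unique by Assumption 3. Since the constraints are polyhedral, $z\in\mathcal A$ is the minimizer if and only if some $p$ satisfies
$$P(\nabla f(z)+g-p)=0,\qquad p\perp z+r\in\mathcal Y. \tag{5}$$

The *closest feasible QP* is (4) with $(g,r)=(0,\lambda^\circ)$. Put
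$$y^*=z(0,\lambda^\circ),\qquad w^*=y^*+\lambda^\circ.$$
These are the primal limits in [1]. Let $\mathcal P$ be the set of multipliers in (5) for this QP. All $p^*\in\mathcal P$ have the same null space component $Pp^*=P\nabla f(y^*)$. By (3), $\mathcal P+\alpha\lambda^\circ\subset\mathcal P$ for every $\alpha\ge0$.

### C. Sensitivity

Lipschitz estimates of the following type are classical in parametric programming; see [20]. We need explicit constants.

**Lemma 1.** For $g\in\mathcal N$ and $r,r'\in\mathcal R$:

(i) $\|z(g,r)-z(g,r')\|\le\chi\|r-r'\|$.

(ii) $|V(g,r')-V(g,r)-V(0,r')+V(0,r)|\le\chi\|g\|\,\|r-r'\|$.

(iii) Some $p^*\in\mathcal P$ satisfies $\|p^*\|\le\chi\|P\nabla f(y^*)\|$.

*Proof:* (i) Fix $g$. Let $\mathcal R_J$ consist of those $r\in\mathcal R$ for which (5) has a solution such that the rows in $J$ are active at $z+r$ and $p$ is a nonnegative combination of them. Each $\mathcal R_J$ is a projection of a polyhedron, hence closed and convex, and these sets cover $\mathcal R$. A segment in $\mathcal R$ thus splits into finitely many segments, each contained in one $\mathcal R_J$. It therefore suffices to treat $r,r'\in\mathcal R_J$.

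Let $p,p'\in\mathcal V_J$ be the corresponding multipliers and $\xi=z(g,r)-z(g,r')$. Then $\Pi_J\xi=-\Pi_J(r-r')$. Take $\bar\xi$ from (S1), so that $\|\bar\xi\|\le\|r-r'\|/s$. Since $\xi-\bar\xi\in\mathcal N\cap\mathcal V_J^\perp$,
$$(\xi-\bar\xi)^TQ\xi=(\xi-\bar\xi)^T(p-p')=0.$$
Hence $\mu\|\xi\|^2\le\xi^TQ\xi\le\bar\xi^TQ\bar\xi\le L\|r-r'\|^2/s^2$.

(ii) The function $\alpha\mapsto V(\alpha g,r)$ is concave with supergradient $g^Tz(\alpha g,r)$. Therefore
$$V(g,r)-V(0,r)=\int_0^1g^Tz(\alpha g,r)\,d\alpha .$$
Subtract this from the same identity at $r'$ and apply (i).

(iii) Let $p^*$ be the least-norm element of $\mathcal P$. Write it as a combination, with positive coefficients, of a set $J$ of rows active at $w^*$. If $\zeta\in\mathcal V_J\cap\mathcal N^\perp$, then $p^*+\alpha\zeta\in\mathcal P$ for small $|\alpha|$, so $\zeta^Tp^*=0$. Now apply (S2). ∎

## III. ADMM Algorithm

Given a state $(w,p)$ and a step size $\beta>0$, one iteration is
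$$\begin{aligned}
y^+&=\arg\min_{y\in\mathcal A}\ f(y)-p^Ty+\tfrac\beta2\|y-w\|^2,\\
w^+&=\mathbb P_{\mathcal Y}(y^+-p/\beta),\\
p^+&=p+\beta(w^+-y^+).
\end{aligned}\tag{6}$$
This is the iteration of [1], whose scaled multiplier is $\lambda=p/\beta$. When $\beta$ changes, $w$ and $p$ are kept. Every state produced by (6) is complementary.

With a state we associate
$$x=\mathbb P_{\mathcal A}(w),\qquad r=w-x,\qquad g=P(p-\nabla f(x)),\qquad d=Mg/\beta, \tag{7}$$
where $M=Z(Z^TQZ/\beta+I)^{-1}Z^T$. Of these four vectors only $d$ depends on $\beta$. With $H=PQP/\beta$ we have $g=\beta(I+H)d$. In particular,
$$0\preceq H\preceq I\quad\text{and}\quad\|g\|\le2\beta\|d\|\qquad\text{if }\beta\ge L. \tag{8}$$

The first line of (6) is $y^+=x+d$. A single offline eigendecomposition of $Z^TQZ$ allows this to be evaluated for every $\beta$, so changing the step size requires no refactorization.

We measure progress by
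$$\begin{aligned}
W_\beta&=\|w-w^*\|^2+\operatorname{dist}(p,\mathcal P)^2/\beta^2,\\
E_\beta&=\|d\|^2+\|r\|^2-\|\lambda^\circ\|^2,\\
G&=f(x)-V(0,r).
\end{aligned}$$
The last two are used only when $w\in\mathcal Y$. In that case (3) gives
$$E_\beta=\|d\|^2+\|r-\lambda^\circ\|^2+2(\lambda^\circ)^T(r-\lambda^\circ)\ \ge\ \|d\|^2+\|r-\lambda^\circ\|^2. \tag{9}$$
The quantity $G$ is the optimality gap of $x$ in the QP shifted by the *current* constraint violation $r$.

**Lemma 2.** Let $(w,p)$ be complementary and let $a=x-z(0,r)$. Then:

(i) $G\ge0$ and $G+\frac12a^TQa\le-g^Ta$.

(ii) $\|x-y^*\|\le\|g\|/\mu+\chi\|r-\lambda^\circ\|$.

(iii) For $\beta=L$,
$$\|w-w^*\|^2\le6\chi^2E_L,\qquad \|y^+-y^*\|^2\le10\chi^2E_L,\qquad \|P(p-p^*)\|^2\le17\chi^2L^2E_L.$$

*Proof:* Optimality of $z(0,r)$ gives $G\ge\frac12a^TQa$. Expanding $f$ at $x$ gives
$$G+\tfrac12a^TQa=\nabla f(x)^Ta=(p-g)^Ta .$$
Since $w-a\in\mathcal Y$, we have $p^Ta\le0$. This proves (i).

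It follows that $a^TQa\le-g^Ta$, so $\|a\|\le\|g\|/\mu$. Together with Lemma 1(i), this proves (ii).

For $\beta=L$, part (ii) and (8) yield $\|x-y^*\|\le\chi(2\|d\|+\|r-\lambda^\circ\|)$. We also have
$$\|w-w^*\|^2=\|x-y^*\|^2+\|r-\lambda^\circ\|^2,\qquad y^+=x+d,\qquad P(p-p^*)=g+PQ(x-y^*).$$
Part (iii) follows from the Cauchy–Schwarz inequality, (9) and $\chi\ge1$. ∎

## IV. Limit Sequence and One-Step Estimates

For any $\beta$, iteration (6) maps $(w^*,p^*)$ to $(w^*,p^*+\beta\lambda^\circ)$. This is the limit sequence of [1], and $W_\beta$ is the squared scaled distance to the set of all such states. The next lemma is the usual ADMM distance inequality (cf. [13]), with the term due to infeasibility retained.

Throughout this section,
$$u=w^+-w,\qquad e=w^+-y^+=(p^+-p)/\beta,\qquad\text{so that}\quad u-e=d-r .$$

**Lemma 3.** For every state and every $\beta>0$,
$$W_\beta^+\le W_\beta-\|d\|^2-\|r-\lambda^\circ\|^2-2(\lambda^\circ)^T(r^+-\lambda^\circ).$$
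In particular, $W_\beta^+\le W_\beta$ and $\|d\|^2\le W_\beta$.

*Proof:* Let $p^*$ be the point of $\mathcal P$ nearest to $p$. Put
$$\omega=w-w^*,\quad \omega^+=\omega+u,\quad \ell=(p-p^*)/\beta,\quad \bar e=e-\lambda^\circ,\quad \ell^+=\ell+\bar e .$$
Since $p^*+\beta\lambda^\circ\in\mathcal P$, we have $W_\beta^+\le\|\omega^+\|^2+\|\ell^+\|^2$.

The optimality condition for $y^+$ reads $P\nabla f(y^+)=P(p^+-\beta u)$. Also $y^+-y^*=\omega^+-\bar e\in\mathcal N$. Monotonicity of $\nabla f$ therefore gives $(\ell^+-u)^T(\omega^+-\bar e)\ge0$, which rearranges to
$$\|\omega^+\|^2+\|\ell^+\|^2\le\|\omega\|^2+\|\ell\|^2-\|u-\bar e\|^2+2(\ell^+)^T\omega^+ .$$
Here $\|u-\bar e\|^2=\|d\|^2+\|r-\lambda^\circ\|^2$. Complementarity gives $(p^+-p^*)^T\omega^+\le0$, and so
$$(\ell^+)^T\omega^+\le-(\lambda^\circ)^T\omega^+=-(\lambda^\circ)^T(r^+-\lambda^\circ).$$
The last two claims follow from (3). ∎

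When $\beta$ decreases, $W_\beta$ can become very large, because the multiplier may still be far from $\mathcal P$. The following estimates do not involve that distance.

**Lemma 4.** Let $(w,p)$ be complementary and $\beta\ge L$. Put $t=Pe$, $\sigma=-u^Te$ and
$$D=\|r^+-r\|^2+\tfrac12\|t\|^2+2\sigma .$$
Then $\sigma\ge0$, and:

(i) $E_\beta^+\le E_\beta-D$.

(ii) $(G^+-G)/\beta\le-\frac12\|d\|^2+4\chi^2D$.

(iii) $\frac12\|x^+-y^*\|^2-\frac12\|x-y^*\|^2\le-G^+/\beta+\frac12\|t\|^2+\chi\|d+t\|\,\|r^+-\lambda^\circ\|$.

*Proof:* Complementarity gives $p^Tu\ge0\ge(p^+)^Tu$. Hence
$$0\le p^Tu\le\beta\sigma. \tag{10}$$
Write $\Delta r=r^+-r$. The null and range space components of $u$ and $e$ are
$$Pu=x^+-x=d+t,\qquad (I-P)u=\Delta r,\qquad Pe=t,\qquad (I-P)e=r^+ .$$
From (7), $g^+-g=\beta t-\beta H(d+t)$. Therefore
$$g^+/\beta=d+t-Ht. \tag{11}$$

(i) By (11), $d^+=M(d+t)-(P-M)t$. The eigenvalues of $M$ on $\mathcal N$ lie in $[\frac12,1]$. Convexity of the square, applied in each eigendirection, gives
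$$\|d^+\|^2\le\|d+t\|^2+\tfrac12\|t\|^2 .$$
Splitting $u^Te$ into its two components gives
$$\|r^+\|^2-\|r\|^2=-\|\Delta r\|^2-2\sigma-2(d+t)^Tt .$$
Add these relations and use $\|d+t\|^2-2(d+t)^Tt=\|d\|^2-\|t\|^2$.

(ii) By (5) and (7), $x=z(g,r)$ with multiplier $p$. If $z\in\mathcal A$ and $z+r^+\in\mathcal Y$, convexity gives
$$f(z)+g^Tz-V(g,r)\ \ge\ p^T(z-x)\ =\ p^T(z+r^+-w)-p^T\Delta r\ \ge\ -p^T\Delta r .$$
Thus $V(g,r^+)-V(g,r)\ge-p^T\Delta r$, and Lemma 1(ii) yields
$$V(0,r^+)-V(0,r)\ge-p^T\Delta r-\chi\|g\|\,\|\Delta r\| .$$
On the other hand,
$$f(x^+)-f(x)=(p-g)^T(d+t)+\tfrac\beta2(d+t)^TH(d+t).$$
Subtract, and use $u=d+t+\Delta r$, $g=\beta(I+H)d$, (8) and (10). This gives
$$\begin{aligned}
(G^+-G)/\beta&\le\sigma-\|d\|^2-d^Tt-\tfrac12d^THd+\tfrac12t^THt+2\chi\|d\|\,\|\Delta r\|\\
&\le\sigma-\tfrac12\|d\|^2+\tfrac32\|t\|^2+4\chi^2\|\Delta r\|^2 .
\end{aligned}$$
The second line uses $|d^Tt|\le\frac14\|d\|^2+\|t\|^2$ and $2\chi\|d\|\|\Delta r\|\le\frac14\|d\|^2+4\chi^2\|\Delta r\|^2$. Since $\chi\ge1$, (ii) follows.

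(iii) Let $a=x^+-z(0,r^+)$. By (11) and Lemma 2(i) at the new state,
$$(d+t)^Ta=(g^+)^Ta/\beta+t^THa\le-G^+/\beta-\tfrac12a^THa+t^THa\le-G^+/\beta+\tfrac12\|t\|^2 .$$
The left-hand side of (iii) is at most
$$(d+t)^T(x^+-y^*)=(d+t)^Ta+(d+t)^T\big(z(0,r^+)-y^*\big).$$
Lemma 1(i) bounds the last term. ∎

## V. Convergence of the Algorithm

The schedule consists of cycles $i=1,2,\dots$. Given positive integers $N_i$ and $K_i$, **cycle $i$** performs

1. $N_i$ iterations with $\beta=4^iL$, and then
2. $K_i$ iterations with $\beta=4^{\,i(1-j/K_i)}L$, for $j=0,\dots,K_i-1$.

The large step size in the first part moves the multiplier quickly and makes $E_\beta$ small. This alone does not bound the primal error, since $d$ is the stationarity residual divided by roughly $\beta$. The second part lowers $\beta$ to $L$, where Lemma 2(iii) applies. We show that $E_\beta$ stays small along the way.

**Lemma 5.** Let $B=4^iL$, and suppose that $W_B\le R^2$ at the start of cycle $i$. At its end:

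(i) $L^2W_L\le B^2R^2$.

(ii) If $N_i\ge400\chi^2$ and $K_i\ge\max\{240\chi^2i,\ 21\chi i^{3/2}\}$, then
$$E_L\le\frac{R^2}{60\chi^2}\qquad\text{and}\qquad W_{4B}\le\frac{R^2}4 .$$

*Proof:* (i) The quantity $\beta^2W_\beta=\beta^2\|w-w^*\|^2+\operatorname{dist}(p,\mathcal P)^2$ does not increase in an iteration, by Lemma 3. It also does not increase when $\beta$ is lowered.

(ii) Write $N=N_i$, $K=K_i$ and $\gamma=4^{i/K}-1$. Since $i/K\le1/240$, we have $\gamma\le1.5\,i/K$. Consequently
$$\gamma\le\frac1{160\chi^2},\qquad 32K\gamma^3\chi^2\le\frac{108\chi^2i^3}{K^2}\le\frac14 . \tag{12}$$

*Step 1: the constant part.* The first $N+1$ iterations use the step size $B$. Sum Lemma 3 over them and use (3) and (9). It follows that the values of $E_B$ after iterations $1,\dots,N$ add up to at most $R^2$. These values are nonincreasing by Lemma 4(i), so the last is at most $R^2/N$.

Now number the states $k=0,\dots,K$, with state $0$ reached after $N$ iterations. Put $\beta_k=B(1+\gamma)^{-k}$. The iteration from state $k$ uses $\beta_k$, and $\beta_K=L$. Evaluate $d_k$ and $E_k$ at state $k$ with step size $\beta_k$, and set
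$$X_k=\|x_k-y^*\|,\qquad \phi_k=G_k/\beta_k .$$
By the preceding paragraph and Lemma 3,
$$E_0\le\frac{R^2}{400\chi^2},\qquad X_0\le R. \tag{13}$$
Lemmas 2(i) and 1(i), with (8) and (9), give
$$\phi_0\le2\|d_0\|\big(X_0+\chi\|r_0-\lambda^\circ\|\big)\le\frac{21R^2}{200\chi}. \tag{14}$$

*Step 2: the cost of lowering the step size.* Since $d=Z(Z^TQZ+\beta I)^{-1}Z^Tg$, replacing $\beta_k$ by $\beta_{k+1}$ multiplies $\|d\|$ by at most $1+\gamma$. As $(1+\gamma)^{-2}\ge1-2\gamma$, Lemma 4(i) gives
$$E_{k+1}\le E_k-D_k+2\gamma\|d_{k+1}\|^2 .$$
Define
$$U=\sum_{k=0}^{K-1}\|d_k\|^2,\qquad S=E_0+2\gamma U .$$
Summing, and using $\|d_j\|^2\le E_j$, we obtain
$$(1-2\gamma)E_j+\sum_{k<j}D_k\le S\qquad(0\le j\le K). \tag{15}$$
In particular, $E_j\le\frac{80}{79}S\le2S$ for all $j$, and $\sum_{k<K}D_k\le S$.

*Step 3: a bound on $U$.* Note that $\phi_{k+1}=(1+\gamma)G_{k+1}/\beta_k$. Add $\gamma$ times Lemma 4(iii) to Lemma 4(ii), and use $\|r_{k+1}-\lambda^\circ\|^2\le2S$:
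$$\phi_{k+1}-\phi_k+\tfrac\gamma2(X_{k+1}^2-X_k^2)\le-\tfrac12\|d_k\|^2+4\chi^2D_k+\tfrac\gamma2\|t_k\|^2+\gamma\chi\sqrt{2S}\,\|d_k+t_k\| .$$
The last term is at most
$$\tfrac18\|d_k+t_k\|^2+4\gamma^2\chi^2S\le\tfrac14\|d_k\|^2+\tfrac14\|t_k\|^2+4\gamma^2\chi^2S .$$
Also $(\frac14+\frac\gamma2)\|t_k\|^2\le D_k$. Hence
$$\phi_{k+1}-\phi_k+\tfrac\gamma2(X_{k+1}^2-X_k^2)\le-\tfrac14\|d_k\|^2+5\chi^2D_k+4\gamma^2\chi^2S .$$
Sum over $k<K$ and use $\phi_K\ge0$, (13) and (15):
$$U\le4\phi_0+2\gamma R^2+(20\chi^2+16K\gamma^2\chi^2)S. \tag{16}$$

*Step 4: closing the estimate.* Substituting (16) into the definition of $S$ gives
$$S\le E_0+8\gamma\phi_0+4\gamma^2R^2+(40\gamma\chi^2+32K\gamma^3\chi^2)S .$$
By (12), the coefficient of $S$ on the right is at most $\frac12$. By (12)–(14),
$$E_0+8\gamma\phi_0+4\gamma^2R^2\le\Big(\frac1{400}+\frac{21}{4000}+\frac1{6400}\Big)\frac{R^2}{\chi^2}\le\frac{R^2}{125\chi^2}.$$
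Therefore
$$E_K\le\frac{80}{79}\cdot\frac{2R^2}{125\chi^2}\le\frac{R^2}{60\chi^2}.$$
Since $\beta_K=L$, this is the first claim.

Lemma 2(iii) now gives $\|w-w^*\|^2\le R^2/10$, and part (i) gives $\operatorname{dist}(p,\mathcal P)\le BR$. Thus $W_{4B}\le R^2/10+R^2/16\le R^2/4$. ∎

**Theorem 1.** Let Assumptions 1–3 hold, with QP (1) feasible or infeasible, and let $\chi$ satisfy (2). Run the schedule from any $(w^0,p^0)$ with
$$N_i=\lceil400\chi^2\rceil,\qquad K_i=\lceil240\chi^2i+21\chi i^{3/2}\rceil ,$$
and put $R_0^2=\|w^0-w^*\|^2+\operatorname{dist}(p^0,\mathcal P)^2/L^2$.

(i) Cycle $i$ ends after at most $650\chi^2i^2+21\chi i^{5/2}$ iterations in total. At that point
$$\|w-w^*\|\le2^{-i}R_0,\qquad \|P(p-p^*)\|\le2^{1-i}LR_0. \tag{17}$$
The first bound also applies to $\|x-y^*\|$ and $\|r-\lambda^\circ\|$.

(ii) If $w^0\in\mathcal Y$ and $p^0=0$, then $R_0\le3\chi^2\Delta_0$, where $\Delta_0=\|r^0\|+\|P\nabla f(x^0)\|/L$ is computable from the data.

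(iii) Suppose the step size is frozen at $\beta=L$ after cycle $i$. Then (17) and $\|y-y^*\|\le2^{-i}R_0$ hold at all later iterations, and $W_L$ eventually converges to zero 2-step Q-linearly.

*Proof:* (i) The number of iterations is at most
$$(400\chi^2+2)i+120\chi^2i(i+1)+21\chi i^{5/2},$$
which is within the stated bound. Initially $W_{4L}\le R_0^2$. By induction, Lemma 5 applies to cycle $i$ with $R=2^{1-i}R_0$. At its end $\chi^2E_L\le R^2/60$, and Lemma 2(iii) gives (17). The vectors $x-y^*$ and $r-\lambda^\circ$ are the orthogonal components of $w-w^*$.

(ii) The initial state is complementary, and $\|r^0-\lambda^\circ\|\le\|r^0\|$ by (3). Lemma 2(ii) gives $\|x^0-y^*\|\le\chi\Delta_0$, so $\|w^0-w^*\|^2\le2\chi^2\Delta_0^2$. By Lemma 1(iii),
$$\operatorname{dist}(0,\mathcal P)\le\chi\big(\|P\nabla f(x^0)\|+L\|x^0-y^*\|\big)\le2\chi^2L\Delta_0 .$$
Hence $R_0^2\le6\chi^4\Delta_0^2$.

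(iii) By Lemma 4(i), $E_L$ is nonincreasing, so Lemma 2(iii) continues to give the stated bounds.

The asymptotic claim follows by a standard error bound argument. Two applications of Lemma 3 give $W_L^{k+2}\le W_L^k-E_L^{k+1}$, and therefore $E_L^k\to0$. Robinson's theorem [20] states that if the graph of a multifunction $F$ is a finite union of polyhedra, then for each $v_0$ there is $c$ such that
$$F(v)\subset F(v_0)+c\|v-v_0\|\,\mathbb B$$
for all $v$ near $v_0$, where $\mathbb B$ is the unit ball. Apply this to the map that sends $(g,r)$ to the complementary states having these residuals. Its value at $(0,\lambda^\circ)$ is $\{w^*\}\times\mathcal P$. By (8) and (9), there is $c'>0$ with $W_L^k\le c'E_L^k$ for all large $k$. Since $W_L^{k+2}\le W_L^{k+1}$, we obtain $(1+1/c')W_L^{k+2}\le W_L^k$. ∎

For $\epsilon\le R_0/2$, taking $i=\lceil\log_2(R_0/\epsilon)\rceil$ gives the bound in the abstract. The asymptotic factor in (iii) is not claimed to be uniform.

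A valid $\chi$ may be hard to compute. At a higher polynomial cost, the schedule can do without it.

**Corollary 1.** Let Assumptions 1–3 hold and take $N_i=i$ and $K_i=i^2$, so that the schedule uses only $L$. Put $i_0=\lceil441\chi^2\rceil$. At the end of each cycle $i\ge i_0$, (17) holds with $R_0$ replaced by $2^{i_0^2}R_0$. In particular, accuracy $\epsilon\le R_0/2$ is reached in $O\big((\chi^4+\log(R_0/\epsilon))^3\big)$ iterations.

*Proof:* Consider $\sqrt{W_{4^iL}}$ at the start of cycle $i$. By Lemma 5(i), cycle $i$ multiplies this quantity by at most $4^i$. The first $i_0-1$ cycles thus contribute a factor of at most $2^{i_0(i_0-1)}$. Every later cycle satisfies the hypotheses of Lemma 5(ii) and halves it. Conclude as in Theorem 1(i), noting that $i$ cycles take $O(i^3)$ iterations. ∎

## VI. Termination and a Worst-Case Example

### A. Termination Condition

Run the schedule of Theorem 1 from $w^0\in\mathcal Y$ and $p^0=0$, and put $\epsilon_i=3\chi^2\Delta_02^{-i}$. At the end of cycle $i$, declare the QP infeasible if
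$$\|w-\mathbb P_{\mathcal A}(w)\|>\epsilon_i. \tag{18}$$

**Corollary 2.** Under the hypotheses of Theorem 1(ii), test (18) never rejects a feasible QP. If $\delta=\operatorname{dist}(\mathcal A,\mathcal Y)>0$, it succeeds at every cycle $i>\log_2(3\chi^2\Delta_0/\delta)$. In both cases, $\|w-w^*\|\le\epsilon_i$ at the end of every cycle.

*Proof:* Theorem 1(i) and (ii) give $\|r-\lambda^\circ\|\le\|w-w^*\|\le\epsilon_i$. Since $r\in\mathcal R$, it follows that $\delta\le\|r\|\le\delta+\epsilon_i$. ∎

### B. Example

For $0<\eta\le\frac14$, consider
$$\begin{aligned}
\min_{y\in\mathbb R^4}\quad&\tfrac12(y_1^2+y_2^2+y_3^2)+\tfrac12\Big(y_4-\frac{y_1+y_2}2\Big)^2+y_1+y_2\\
\text{s.t.}\quad&y_1-y_2=2\eta,\quad y_3=0,\quad y\in[0,\infty)^2\times[1,\infty)\times\mathbb R .
\end{aligned}\tag{19}$$
Only $b$ depends on $\eta$. Here $\mu=\frac12$, $L=2$ and $s=1/\sqrt2$, so we may take $\chi=4$. The QP is infeasible, with
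$$\lambda^\circ=(0,0,1,0),\qquad w^*=(2\eta,0,1,\eta),\qquad \mathcal P=\{(0,2+2\eta,\alpha,0):\alpha\ge0\}.$$
We use two initial states, both with $R_0\le3$:

- (a) $w^0=(0,0,1,0)$ and $p^0=(1,1,0,0)$;
- (b) $w^0=(1+2\eta,\,1,\,1,\,1+\eta)$ and $p^0=0$.

From either state, the schedule of Theorem 1 reaches accuracy $\epsilon$ in $O(\log^{5/2}(1/\epsilon))$ iterations, uniformly in $\eta$. Monotone schedules cannot do so.

**Theorem 2.** Apply (6) to (19) with positive step sizes $\beta_0,\beta_1,\dots$, and fix $k\ge1$.

(i) If $\beta_j=\sqrt{\mu L}=1$ for all $j$ and $\eta=1/(4k)$, then from state (a), $\|w^k-w^*\|\ge1/(2k)$.

(ii) If $\{\beta_j\}$ is nondecreasing and $\eta=1/(16k^3)$, then from state (a), $\|w^k-w^*\|\ge1/(32k^3)$.

(iii) If $\{\beta_j\}$ is nonincreasing and $\eta=1/(16k^3)$, then from state (b), either $\|w^k-w^*\|\ge1/(8k^3)$ or $\|P(p^k-p^*)\|\ge1$.

*Proof:* Let $\Sigma_j=\beta_0+\dots+\beta_{j-1}$. From state (a), substitution in (6) shows that, as long as $\eta\Sigma_j\le1$,
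$$y^j=(\eta,-\eta,0,0),\qquad w^j=w^0,\qquad p^j=(1-\eta\Sigma_j,\ 1+\eta\Sigma_j,\ \Sigma_j,\ 0). \tag{20}$$
This is a constant-step regime as in [10], and during it $\|w^j-w^*\|=\sqrt5\,\eta$. This proves (i), and also (ii) when $\eta\Sigma_k\le1$.

For the remaining case of (ii), let $j<k$ be the last index with $\eta\Sigma_j\le1$. Then $k\beta_j\ge\Sigma_{j+1}>1/\eta$, so $\beta_l\ge1/(\eta k)$ for all $l\ge j$. By (20), state $j$ satisfies
$$W_{\beta_j}\le5\eta^2+4\eta^2k^2\le9\eta^2k^2 .$$
Neither an iteration nor an increase of $\beta$ increases $W_\beta$. Lemma 3 therefore gives
$$\|y^{l+1}-y^*\|\le\|x^l-y^*\|+\|d^l\|\le6\eta k\qquad(l\ge j).$$
The fourth variable is unconstrained, so $p_4^l=0$ and
$$|w_4^{l+1}-w_4^l|=\frac{\big|y_4^{l+1}-\frac12(y_1^{l+1}+y_2^{l+1})\big|}{\beta_l}\le\sqrt{3/2}\cdot6\eta k\cdot\eta k\le8\eta^2k^2 .$$
Hence $|w_4^k|\le8\eta^2k^3=\eta/2$, whereas $w_4^*=\eta$. This proves (ii).

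For (iii), we first show that $p_1^k-p_2^k\ge-3/8$. As long as $y_2$ stays nonnegative, we have $p_1=p_2=0$, $x^+=y^+$ and $g^+=Mg$. Each of these iterations, and the first one with $y_2^+<0$, therefore has
$$\|y^+-x\|=\|d\|\le\|g^0\|/\beta\le3/\beta .$$
If $y_2$ stays nonnegative for $k$ iterations, the claim is immediate. Otherwise let $j<k$ be the first index with $y_2^{j+1}<0$. Since $x_2^0=1$, we have $1\le\sum_{l\le j}3/\beta_l\le3k/\beta_j$. Thus $\beta_l\le3k$ for all $l\ge j$.

Put $\nu_l=p_1^l-p_2^l$. Then $\nu_j=0$ and
$$\nu_{l+1}=\nu_l+\beta_l(w_1^{l+1}-w_2^{l+1}-2\eta).$$
If $\nu_{l+1}<0$, complementarity gives $p_2^{l+1}>0$ and $w_2^{l+1}=0$, so $\nu_{l+1}\ge\nu_l-2\eta\beta_l$. It follows that $\nu_k\ge-6\eta k^2\ge-3/8$, as claimed.

Finally, if $w_1^k=0$, then $\|w^k-w^*\|\ge2\eta$. If $w_1^k>0$, then $p_1^k=0$ and $p_2^k\le3/8$, so $\|P(p^k-p^*)\|\ge(2-3/8)/\sqrt2>1$. ∎

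Equation (20) also shows that large step sizes are unavoidable. Any schedule that achieves $\|w^k-w^*\|\le2\eta$ from state (a) must have $\Sigma_k>1/\eta$.

## VII. Conclusion

For polyhedral QPs with a positive definite reduced Hessian, a sawtooth step size gives ADMM a global iteration bound that is polylogarithmic in the accuracy and in the size of the data vectors. The same bound covers feasible, infeasible and degenerate instances, and no monotone schedule has this property.

The uniform bound is not a linear rate, and we do not know whether the exponent $5/2$ can be lowered. The number $\chi$ can be large, the numerical constants have not been optimized, and we make no claim about practical performance. The step size reaches order $L(R_0/\epsilon)^2$, so an analysis in finite precision is a natural next step.
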